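# Counting Cones in Adaptive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure adaptive search draws each point uniformly from the region that improves on the previous point. It reaches relative accuracy $\varepsilon$ in about $T=\ln(1/p(\varepsilon))$ iterations, where $p$ is the distribution of the standardized objective over the feasible region. For each $p$ and each dimension $n\ge2$, we determine the least worst case cost of any method that uses such samples and comparisons of objective values, each at unit cost. Over convex programs with a given $p$, the cost is $N+T/n$ up to a factor $O(\ln^5 n)$, where $N$ is the number of conical pieces needed to approximate $p$ within a factor of two. One simple method attains this without knowing $p$. On conical programs, the worst case for pure adaptive search, it needs $O(\ln(n/\varepsilon))$ iterations of $O(\ln^4 n)$ operations each. Over quasiconvex programs with a given continuous, strictly increasing $p$, pure adaptive search is itself optimal up to an absolute constant.

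---

Patel, Smith and Zabinsky [1988] asked what can be done with the ability to draw a uniform point from an improving region. They showed that the simplest use of it, pure adaptive search, solves any convex program in $O(n\ln(1/\varepsilon))$ iterations, and that a cone is the stochastically worst case. Zabinsky and Smith [1992] obtained a linear bound for Lipschitz programs. Nearly uniform points in convex bodies can now be generated in polynomial time (Dyer, Frieze and Kannan [1991]), and they drive the methods of Bertsimas and Vempala [2004] and Dabbene, Shcherbakov and Polyak [2010]. The iteration bounds of these methods remain essentially linear in $n$, even with polynomially many points per iteration. Kalai and Vempala [2006] need only about $\sqrt n$ phases, but sample from Boltzmann distributions instead.

In this paper we ask how much uniform improving points are worth when used in the best possible way. The behavior of pure adaptive search depends on a program only through its range distribution, and we answer the question separately for every such distribution. For quasiconvex programs, the cost is the number of *constants* needed to approximate the distribution within a factor of two, and pure adaptive search attains it. For convex programs, the cost is governed by the number of *cones* needed. Thus the convex programs on which pure adaptive search is slowest can be solved at a cost only polylogarithmic in the dimension.

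Our method extrapolates along the line through two successive sample means. Such steps go back to Hooke and Jeeves [1961], and one through estimated centroids was used as a heuristic by Polyak and Shcherbakov [2007]. Measuring difficulty by the straight pieces of a path is familiar from interior point theory (Sonnevend, Stoer and Zhao [1991], Allamigeon et al. [2022]). Štefankovič, Vempala and Vigoda [2009] similarly count linear pieces of a log partition function. What we show is that the range distribution alone controls the bending of the path of centroids, and that for every distribution the resulting count is unavoidable.

## 1. Extrapolated Adaptive Search

Consider the program

$$\min f(x)\quad\text{subject to } x\in S,\tag{P}$$

where $S\subset\mathbb R^n$ is a convex body, $n\ge2$, and $f$ is bounded, nonconstant and lower semicontinuous on $S$. Put $f=+\infty$ outside $S$. Our methods only compare values, so we standardize $f$ to have minimum $0$ and supremum $1$ on $S$. For $0\le t\le1$ let

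$$K_t=\{x\in S:f(x)\le t\},\qquad p(t)=\frac{\operatorname{vol}K_t}{\operatorname{vol}S},\qquad r(t)=p(t)^{1/n}.$$

We call $p$ the *range distribution*. The program is *quasiconvex* if every $K_t$ is convex, and *convex* if $f$ is convex.

Call $p:[0,1]\to[0,1]$ *admissible* if it is continuous and strictly increasing with $p(1)=1$. In a convex program,

$$K_{(1-\lambda)a+\lambda b}\supset(1-\lambda)K_a+\lambda K_b\qquad(0\le\lambda\le1),\tag{1}$$

so $r$ is concave by the Brunn–Minkowski inequality. Also $r$ is nondecreasing, right continuous, and less than $1$ on $[0,1)$. Hence $p$ is admissible. Section 2 shows conversely that every admissible $p$ with $r$ concave comes from a convex program.

A *search method* is a randomized procedure that maintains a current region, initially $S$, and has three operations of unit cost.

* **Sample:** receive a new uniform point of the current region.
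* **Compare:** for any two points $x,x'$, learn whether $f(x)\le f(x')$.
* **Cut:** for any point $x$, intersect the current region with $\{f\le f(x)\}$.

Other computation is free. Given $0<\varepsilon<1$, the method *succeeds* when it cuts at a point of $K_\varepsilon$. Pure adaptive search alternates between sampling and cutting at the sample.

Let $\mathcal C_{\rm cvx}(p,\varepsilon)$ be the least $k$ for which some method succeeds within $k$ operations, with probability at least $2/3$, on every $n$-dimensional convex program with range distribution $p$. The method may know $S$, $p$ and $\varepsilon$. Define $\mathcal C_{\rm qcvx}(p,\varepsilon)$ likewise for quasiconvex programs.

If the level sets over an interval are the sections of a cone, then $p$ is the $n$th power of an affine function there. For $\Lambda>1$, call an interval *$\Lambda$-conical* if there is an affine function $\ell$, positive on the interval, such that

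$$\ell(t)^n/\Lambda\le p(t)\le\ell(t)^n\quad\text{throughout the interval}.\tag{2}$$

Let $N_\Lambda$ be the least number of closed $\Lambda$-conical intervals into which $[\varepsilon,1]$ can be divided. We call $N=N_2$ the *cone number*. For concave $r$, the choice $\Lambda=2$ affects only constant factors (Lemma A.1 in the Appendix). Throughout,

$$T=\ln(1/p(\varepsilon)),\qquad L=\ln(1/\varepsilon),$$

and $C$ and the constants in $O(\cdot)$ are absolute.

**Theorem 1.1:** Let $n\ge2$, let $0<\varepsilon<1$, and let $p$ be admissible.

(a) If $p^{1/n}$ is concave, then
$$\frac1{88}\Big(N+\frac Tn\Big)\le\mathcal C_{\rm cvx}(p,\varepsilon)\le C\Big(N+\frac Tn\Big)\ln^5n .$$

(b) In all cases,
$$\frac{1+T}{23}\le\mathcal C_{\rm qcvx}(p,\varepsilon)\le6(1+T).$$

The upper bound in (b) is attained by pure adaptive search. The upper bound in (a) is attained by the following method, whose only input is $n$. Let $J=\lceil\log_2(4n^2)\rceil$, and let $m=O(\ln^4n)$ be the sample size in Lemma A.2.

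**Extrapolated Adaptive Search:**

*Step 0.* Set $k=0$ and $S_0=S$.

*Step 1.* Draw $m$ uniform points from $S_k$, and let $M_k$ be their mean.

*Step 2.* Take these points as candidates. If $k\ge1$, add the candidates
$$M_k+s(M_k-M_{k-1}),\qquad s=2,\ 1,\ \tfrac12,\ \dots,\ 2^{-J}.$$

*Step 3.* Let $X_{k+1}$ be a best candidate, and cut at it to obtain $S_{k+1}$. Increase $k$ by one and return to Step 1.

An iteration takes $O(\ln^4n)$ operations. We write $Y_0=1$ and $Y_k=f(X_k)$, so that $S_k=K_{Y_k}$. The method is considered only up to its success.

## 2. Worst Case Problems for a Given Range Distribution

Fix an admissible $p$. All our hard programs are posed on the simplex
$$\Delta=\Big\{x\in\mathbb R^{n+1}:x\ge0,\ \sum_i x_i=1\Big\},$$
whose affine hull we identify with $\mathbb R^n$. Their level sets are smaller simplices. The range distribution prescribes the sizes of these simplices but not their positions.

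**Lemma 2.1:** Let $\xi:[0,1]\to\mathbb R^{n+1}$ have continuous, strictly decreasing coordinates, with $\xi(1)=0$ and $\sum_i\xi_i(t)=1-r(t)$. Then
$$f(x)=\min\{t\in[0,1]:x\ge\xi(t)\}$$
defines a continuous quasiconvex program on $\Delta$, with $K_t=\xi(t)+r(t)\Delta$ and range distribution $p$. If every $\xi_i$ is convex, so is $f$.

**Proof:** We have $f(x)=\max_i\varphi_i(x_i)$, where $\varphi_i$ is the inverse of $\xi_i$, extended by zero to the right of $\xi_i(0)$. So $f$ is continuous. Its level set is $\{x\in\Delta:x\ge\xi(t)\}=\xi(t)+r(t)\Delta$, which has relative volume $p(t)$. This set is nonempty for $t=0$ and proper for $t<1$, so $f$ is standardized. If the $\xi_i$ are convex, then $\{(x,t):x\ge\xi(t)\}$ is convex, and hence so is $f$. ∎

In the first construction, a new, randomly chosen facet starts to move whenever $r$ departs from its current linear approximation. Hiding a sequence of coordinates that must be discovered in order is a classical device (see Nemirovski [1994]).

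**Theorem 2.2:** For admissible $p$ we have $\mathcal C_{\rm qcvx}\ge(1+T)/23$. If also $r$ is concave, then $\mathcal C_{\rm cvx}\ge N/80$.

**Proof:** We treat the two cases together.

*Thresholds.* Put $q=(n-1)/(n+1)$, so that $1/9\le q^n\le2/3$. Let $\tau_0=1$. Given $\tau_j$, let $\ell_j$ be the affine function through $(\tau_j,r(\tau_j))$ whose slope is zero in the quasiconvex case, and is the left derivative of $r$ at $\tau_j$ in the convex case. In both cases,
$$r\le\ell_j\le r(\tau_j)\quad\text{on }[0,\tau_j].$$
Let $\tau_{j+1}$ be the largest $t\in[\varepsilon,\tau_j)$ with $r(t)=q\ell_j(t)$. If there is none, stop and put $Q=j$. The process stops, since
$$p(\tau_{j+1})\le q^np(\tau_j)\le\tfrac23\,p(\tau_j).\tag{3}$$

We have $q\ell_j\le r\le\ell_j$ on $[\tau_{j+1},\tau_j]$ for $j<Q$, and on $[\varepsilon,\tau_Q]$ for $j=Q$. In the quasiconvex case this gives $p(\varepsilon)\ge9^{-(Q+1)}$. In the convex case it gives $N_9\le Q+1$. Using Lemma A.1, we obtain, respectively,
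$$T\le(Q+1)\ln9\qquad\text{and}\qquad N\le8(Q+1).\tag{4}$$

*The program.* For $0\le j\le Q$, let $r_j$ equal $r$ on $[\tau_j,1]$ and $\ell_j$ on $[0,\tau_j]$. Put $r_{-1}=1$ and $r_{Q+1}=r$, and define
$$w_j=r_{j-1}-r_j\qquad(0\le j\le Q+1).$$
These functions are continuous and nonincreasing, vanish at $1$, and sum to $1-r$. For $j\ge1$, $w_j$ vanishes on $[\tau_{j-1},1]$.

In the convex case each $w_j$ is convex. Indeed, $w_0$ is affine. For $1\le j\le Q$, the derivative of $w_j$, read from left to right, is $\ell_{j-1}'-\ell_j'$, then $\ell'_{j-1}-r'$, then $0$. It is nondecreasing because $r$ is concave. The same holds for $w_{Q+1}$, without the first part.

Let $I_0,\dots,I_{Q+1}$ be independent and uniform on $\{1,\dots,n+1\}$. With $e_i$ the coordinate vectors, apply Lemma 2.1 to
$$\xi(t)=\frac{1-r(t)}{4(n+1)}\,(1,\dots,1)+\frac34\sum_{j=0}^{Q+1}w_j(t)\,e_{I_j}.$$
Every outcome is a program of the required class with range distribution exactly $p$. Write $F_j=K_{\tau_j}$. The set $F_j$ and the function $\max(f,\tau_j)$ depend only on $I_0,\dots,I_j$.

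We claim that for every point $x$ and $1\le j\le Q$,
$$\Pr(x\in F_j\mid I_0,\dots,I_{j-1})\le\tfrac23.\tag{5}$$
Assume $x\in\Delta$, and put
$$\omega=\tfrac34w_j(\tau_j)=\frac{3r(\tau_j)}{2(n-1)},\qquad u=x-\xi(\tau_j)+\omega e_{I_j}.$$
The vector $u$ does not depend on $I_j$, and its coordinates sum to $r(\tau_j)+\omega$. For $x\in F_j$ we need $u\ge0$ and $u_{I_j}\ge\omega$. At most $1+r(\tau_j)/\omega=(2n+1)/3$ of the $n+1$ values of $I_j$ allow this, which proves (5).

*Drawing the indices as needed.* We simulate a method while maintaining a counter $j$, initially $0$. Only $I_0,\dots,I_j$ have been drawn, and all points handled so far lie outside $F_j$. In particular, the current region is determined by the drawn indices and contains $F_j$.

When the method names a point $x$, we draw $I_{j+1}$ and increase $j$, repeating for as long as $x\in F_j$. After this, $f(x)$ is determined.

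When the method asks for a sample, we first decide, using the ratio of volumes, whether it falls in $F_j$. If not, we return a uniform point of the current region outside $F_j$. If so, we draw $I_{j+1}$, decide whether this uniform point of $F_j$ falls in $F_{j+1}$, and continue in the same way.

The simulation halts if a point falls in $F_Q$. Until then it gives answers with the correct distribution, and it never inspects an undrawn index. By (3) and (5), each draw made for a given point is followed by another with probability at most $2/3$. So each point causes at most $3$ draws in expectation.

Now $k$ operations involve at most $2k$ points. Since $K_\varepsilon\subset F_Q$, success requires all of $I_1,\dots,I_Q$ to be drawn. By Markov's inequality, success with probability $2/3$ requires $Q\le9k$. Also $k\ge1$, so $Q+1\le10k$. Both bounds now follow from (4). ∎

The proof is unchanged if the drawn indices are shown to the method. Theorem 2.2 therefore also holds for methods that receive values and subgradients, or even every level set above the best value found.

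For $p(t)=t^n$, the quasiconvex programs just constructed are $4(n+1)$-Lipschitz. So for $\varepsilon\le1/n$, the bound $O(n\ln(n/\varepsilon))$ that Zabinsky and Smith [1992] give for these programs cannot be improved by more than a constant factor by any search method.

The second construction accounts for the term $T/n$. Here we do use the restriction to comparisons.

**Theorem 2.3:** If $p$ is admissible and $r$ is concave, then $\mathcal C_{\rm cvx}\ge T/(8n)$.

**Proof:** Let $\rho=r(\varepsilon)=e^{-T/n}$. Since at least one operation is needed, we may assume $\rho\le1/2$. Normalize volume so that $\operatorname{vol}\Delta=1$.

Choose $\theta$ uniformly in $\Delta$, and apply Lemma 2.1 to $\xi(t)=(1-r(t))\theta$. The program is almost surely convex. A fixed point $x$ lies in $K_\varepsilon$ only if $\theta\in(x-\rho\Delta)/(1-\rho)$. Hence
$$\Pr(x\in K_\varepsilon)\le(2\rho)^n.\tag{6}$$

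Fix the internal random choices of the method. Before success, the current region is $(1-\sigma)\theta+\sigma\Delta$ for some $\sigma\in(\rho,1]$. Form a record containing the answers to all operations, the integer $j=\lfloor\log_2(1/\sigma)\rfloor$ after each operation, and, for each cut, a bit saying whether its point lay in the current region. The record determines the next operation and a point $x$ of the current region.

The next sample would lie in $x+2^{-j}(\Delta-\Delta)$ and have density $\sigma^{-n}\le2^{n(j+1)}$. We have $\operatorname{vol}(\Delta-\Delta)=\binom{2n}n\le4^n$ (Rogers and Shephard [1957]). So the law of the sample is dominated by a measure of mass at most $8^n$ that depends on the record but not otherwise on $\theta$. The law of a bit is dominated by counting measure, of mass $2\le8^n$.

The integers $j$ are nondecreasing and at most $\log_2(1/\rho)$. Over $i-1$ operations they can therefore form at most $2^{i-1}/\rho$ sequences. Multiply the dominating measures along each sequence, and sum over sequences. This shows that the law of the first $i-1$ entries of the record, restricted to runs without success so far, is dominated by a measure independent of $\theta$ with mass at most $(2\cdot8^n)^{i-1}/\rho$.

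Integrating (6) against this measure bounds the probability of a first success at operation $i$. Thus the probability of success within $k$ operations is at most
$$\sum_{i=1}^k(2\cdot8^n)^{i-1}\,2^n\rho^{n-1}\le32^{nk}e^{-T/2}.$$
If this is at least $2/3$, then $T\le2nk\ln32+2\ln(3/2)\le8nk$. ∎

## 3. Performance Bounds for Extrapolated Adaptive Search

For a convex body $A$ with centroid $c(A)$, let
$$B(A)=(A-c(A))\cap(c(A)-A).$$
A body is *isotropic* if its uniform distribution has mean zero and identity covariance. Every convex body has an isotropic affine image, and an isotropic body contains the Euclidean unit ball (Kannan, Lovász and Simonovits [1995]).

We first show that near equality in the Brunn–Minkowski inequality forces centroids to be nearly collinear. Stability estimates for the bodies themselves are much harder (see Eldan and Klartag [2014]). For centroids, a stochastic comparison gives a bound free of the dimension.

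**Lemma 3.1:** Let $A_0,A_1,A$ be convex bodies, $0\le\lambda\le1$ and $\Lambda>1$. Suppose that $(1-\lambda)A_0+\lambda A_1\subset A$ and
$$\operatorname{vol}A\le\Lambda\big((1-\lambda)(\operatorname{vol}A_0)^{1/n}+\lambda(\operatorname{vol}A_1)^{1/n}\big)^n.$$
Then $v=(1-\lambda)c(A_0)+\lambda c(A_1)-c(A)$ lies in $\sqrt{\Lambda-1}\,B(A)$.

**Proof:** We may assume that $A$ is isotropic. It then suffices to show $|v|\le\sqrt{\Lambda-1}$. Fix a unit vector $\theta$. Let $q_0,q_1,q$ be the quantile functions of $\theta\cdot x$ under the uniform distributions on $A_0,A_1,A$.

For $0<u<1$, the set $\{x\in A_i:\theta\cdot x\le q_i(u)\}$ has volume $u\operatorname{vol}A_i$. By Brunn–Minkowski, the combination of these two sets with weights $1-\lambda$ and $\lambda$ has volume at least $(u/\Lambda)\operatorname{vol}A$. It lies in $A$, so
$$q(u/\Lambda)\le(1-\lambda)q_0(u)+\lambda q_1(u).$$

Let $X$ be uniform on $A$, and let $\mathcal E$ be the event $\{\theta\cdot X\le q(1/\Lambda)\}$, of probability $1/\Lambda$. Integrating over $u$ and using the Cauchy–Schwarz inequality gives
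$$\theta\cdot v\ge E(\theta\cdot X\mid\mathcal E)=\Lambda\operatorname{Cov}(\theta\cdot X,\mathbf 1_{\mathcal E})\ge-\sqrt{\Lambda-1}.$$
This holds for every unit $\theta$, and the lemma follows. ∎

Now fix a convex program, and write $c_t=c(K_t)$ and $B_t=B(K_t)$. Call a point $M$ *accurate at level $t$* if $M-c_t\in\frac1{25}B_t$. Put $\Lambda_0=1+25^{-2}$.

**Lemma 3.2:** Let $[a,b]\subset[\varepsilon,1]$ be $\Lambda_0$-conical, and let $a<t<t'\le b$. Let $M$ and $M'$ be accurate at levels $t$ and $t'$. If $0<s\le2$ and $h=s(t'-t)\le(t-a)/2$, then
$$M+s(M-M')\in K_{t-h}.$$

**Proof:** Let $\gamma$ be the affine path with $\gamma(a)=c_a$ and $\gamma(b)=c_b$. For $z=(1-\lambda)a+\lambda b$ in $[a,b]$, condition (2) gives
$$p(z)\le\Lambda_0\big((1-\lambda)r(a)+\lambda r(b)\big)^n.\tag{7}$$
By (1) and Lemma 3.1, $\gamma(z)-c_z\in\frac1{25}B_z$. The symmetric convex set
$$G_z=\{y:\gamma(z)+y\in K_z\text{ and }\gamma(z)-y\in K_z\}$$
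therefore contains $\frac{24}{25}B_z$. It follows that
$$M-\gamma(t)\in\tfrac1{12}G_t,\qquad M'-\gamma(t')\in\tfrac1{12}G_{t'}.$$

Taking convex combinations with $\gamma(a)\in K_a$ in (1) shows that
$$G_{z'}\subset\frac{z'-a}{z-a}\,G_z\qquad(a<z\le z'\le b).$$
Apply this with $z=t-h$, for which $z-a\ge h$. It gives $G_t\subset2G_z$ and $sG_{t'}\subset(2s+1)G_z$. Since $\gamma(z)=(1+s)\gamma(t)-s\gamma(t')$,
$$M+s(M-M')-\gamma(z)\in\frac{2(1+s)+2s+1}{12}\,G_z\subset G_z .$$
So the extrapolated point lies in $K_z$. ∎

Call iteration $k$ *good* if $Y_k\le\varepsilon$, or if $M_k$ is accurate at level $Y_k$ and
$$p(Y_{k+1})\le\max\{p(Y_k)/2,\ p(0)\}.\tag{8}$$
Let $R=4J+1$. The next lemma says that $R$ good iterations cross a conical interval. The step length first doubles repeatedly, and then the remaining distance falls geometrically.

**Lemma 3.3:** Let $[a,b]\subset[\varepsilon,1]$ be $\Lambda_0$-conical, with $r(b)\le n\,r(a)$. If $Y_k\le b$ and iterations $k,\dots,k+R-1$ are good, then $Y_{k+R}\le a$.

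**Proof:** Suppose not. Then $Y_k,\dots,Y_{k+R}$ all lie in $(a,b]$. Put
$$d_j=Y_j-a,\qquad H_j=Y_{j-1}-Y_j,\qquad w=\frac{b-a}{2n^2}.$$

Let $\ell$ be as in (2). For $k<j\le k+R$, condition (8) gives $\ell(Y_{j-1})^n\ge(2/\Lambda_0)\ell(Y_j)^n$. Hence
$$\ell(Y_{j-1})-\ell(Y_j)\ge\frac{r(a)\ln(2/\Lambda_0)}n .$$
On the other hand, $\ell(b)-\ell(a)\le\Lambda_0\,n\,r(a)$. Since $\ell$ is affine, we get $H_j\ge w$. Consequently $d_j\ge H_{j+1}\ge w$ for $k\le j<k+R$.

Let $k<j<k+R$. The smallest factor in Step 2 satisfies $2^{-J}H_j\le w/2\le d_j/2$. Apply Lemma 3.2 with the largest factor $s$ in Step 2 such that $sH_j\le d_j/2$. This gives
$$H_{j+1}\ge sH_j\ge\min\{2H_j,\ d_j/4\}.$$
As $d_j$ decreases, induction yields $H_{j+1}\ge\min\{2^{j-k}w,\ d_j/4\}$ for $k\le j<k+R$.

For $j\ge k+J$ the minimum is $d_j/4$, so $d_{j+1}\le\frac34d_j$. Therefore
$$d_{k+4J}\le(3/4)^{3J}(b-a)\le2^{-J}(b-a)<w,$$
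a contradiction. ∎

**Theorem 3.4:** On every convex program, and for all $\varepsilon,\alpha\in(0,1)$, extrapolated adaptive search succeeds with probability at least $1-\alpha$ within
$$O\Big(\big(N+\ln(1/\alpha)\big)\ln n+\frac Tn\Big)$$
iterations.

**Proof:** By Lemma A.1, $[\varepsilon,1]$ divides into $O(N)$ intervals that are $\Lambda_0$-conical. Divide further at the points where $r$ is an integer power of $1/n$. This gives
$$P=O(N)+\frac{T}{n\ln n}$$
or fewer intervals, each satisfying the hypotheses of Lemma 3.3.

If $X$ is uniform on $K_t$ with $t>0$, then
$$p(f(X))\text{ has the law of }\max\{Up(t),\ p(0)\},\tag{9}$$
where $U$ is uniform on $(0,1)$. So, given the past, (8) fails with probability at most $2^{-m}$. By Lemma A.2, each iteration fails to be good with conditional probability at most $1/(4R)$.

Group the iterations into blocks of $R$. Given the past, a block consists of good iterations with probability at least $3/4$. By Lemma 3.3, the method has succeeded after $\lceil P\rceil$ such blocks. Among $B=4\lceil P\rceil+\lceil2\ln(1/\alpha)\rceil$ blocks, the number of such blocks stochastically dominates a binomial variable with parameters $B$ and $3/4$. By Hoeffding's inequality, this number is below $B/4$ with probability at most $e^{-B/2}\le\alpha$. Thus $RB$ iterations suffice. ∎

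**Proof of Theorem 1.1:** Theorems 2.2 and 2.3 give both lower bounds. Theorem 3.4, with $\alpha=1/3$, gives the upper bound in (a).

For (b), note that (9) holds whenever $p$ is admissible. Pure adaptive search therefore succeeds at the first $k$ with $U_1\cdots U_k\le p(\varepsilon)$, for independent uniform $U_i$. As in Zabinsky and Smith [1992], this index is one plus a Poisson variable of mean $T$. Each iteration costs two operations, so Markov's inequality gives the bound $6(1+T)$. ∎

We now compare the two methods on particular range distributions. The conical programs of Patel, Smith and Zabinsky have $p(t)=t^n$, so that $N=1$ and $T=nL$.

**Corollary 3.5:** On a conical program, pure adaptive search takes $1+n\ln(1/\varepsilon)$ iterations in expectation. Extrapolated adaptive search succeeds within $O(\ln(n/\varepsilon))$ iterations with probability at least $2/3$.

The dimension-free rate also holds eventually for any piecewise linear convex objective on a polytope with a unique minimizer. In that case $p$ is a constant multiple of $t^n$ near zero, so $N$ stays bounded as $\varepsilon\to0$.

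For every convex program, $r(t)\ge t$, and so $T\le nL$. The next result, which follows from Theorem 1.1 and Lemma A.3, shows that a program is easy when $T$ is near *either* end of the range $[0,nL]$.

**Corollary 3.6:** Let $\varepsilon\le1/2$. For every admissible $p$ with $p^{1/n}$ concave,
$$\mathcal C_{\rm cvx}(p,\varepsilon)\le C\Big(L+\sqrt{L\min\{T,\ nL-T\}}\Big)\ln^6n.$$
For $p(t)=t^\kappa$ with $1\le\kappa\le n$, this is sharp up to a factor $O(\ln^6n)$.

(For $\kappa>n-1$, sharpness comes from the term $T/n\ge L/2$.) Table 1 lists some cases.

| Exponent $\kappa$ | Quasiconvex programs, and pure adaptive search | Convex programs |
|---|---|---|
| $1$ | $L$ | $L$ |
| $\sqrt n$ | $\sqrt n\,L$ | $n^{1/4}L$ |
| $n/2$ | $nL$ | $\sqrt n\,L$ |
| $n-\sqrt n$ | $nL$ | $n^{1/4}L$ |
| $n$ | $nL$ | $L$ |

Table 1. Optimal number of operations for $p(t)=t^\kappa$, with $n\ge4$, $\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. The middle column is exact up to constants, and the last up to a factor $O(\ln^6n)$.

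## 4. Conclusion

For every admissible range distribution, pure adaptive search makes the best use of uniform improving points, up to a constant, when the objective is only quasiconvex. When the objective is convex, the cost falls from $T$ to $N+T/n$, up to logarithmic factors in $n$. Averaging and extrapolating attain this for all range distributions at once.

Our bounds count each sample as one operation, as the original analysis did, and we claim no improvement in arithmetic running time. They concern the hardest program with a given range distribution, and an individual program may be much easier. We leave open the correct power of $\ln n$ in Theorem 1.1(a).

## Appendix

**Lemma A.1:** If $p$ is admissible, $r$ is concave and $\Lambda'>\Lambda>1$, then
$$N_\Lambda\le2\lceil\ln\Lambda'/\ln\Lambda\rceil\,N_{\Lambda'}.$$

**Proof:** Take a $\Lambda'$-conical interval with affine function $\ell$, and let $u=\lceil\ln\Lambda'/\ln\Lambda\rceil$. By concavity, the sets $\{t:r(t)\ge\Lambda^{-i/n}\ell(t)\}$, for $i=1,\dots,u$, are nested closed subintervals, possibly empty. The last is the whole interval. Their endpoints divide it into at most $2u$ pieces. On each piece, $\Lambda^{-i}\ell^n\le p\le\Lambda^{1-i}\ell^n$ for some $i$, so the piece is $\Lambda$-conical. ∎

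The next lemma uses two known results. Let $W$ be a random vector in $\mathbb R^n$, $n\ge2$, with a log-concave density, mean zero and identity covariance. Let $\Gamma$ be a standard Gaussian vector.

(i) For every 1-Lipschitz function $g$, $\operatorname{Var}g(W)\le C\ln n$ (Klartag [2023]).

(ii) For every finite, nonnegative, convex and positively homogeneous function $g$,
$$(C\ln n)^{-1}\,E\,g(\Gamma)\le E\,g(W)\le(C\ln n)\,E\,g(\Gamma).$$

Statement (ii) is Theorem 1.5 of Bizeul and Klartag [2025], combined with Klartag's bound on the Poincaré constant. Its upper half is due to Eldan and Lehec [2014].

**Lemma A.2:** There is $m=O(\ln^4n)$ with $2^{-m}\le1/(8R)$ such that, for every convex body $A\subset\mathbb R^n$, the mean $M$ of $m$ independent uniform points of $A$ satisfies
$$\Pr\big(M-c(A)\notin\tfrac1{25}B(A)\big)\le\frac1{8R}.$$

**Proof:** Assume that $A$ is isotropic, and let $g(x)=\inf\{\lambda>0:x\in\lambda A\}$. Since $g\le1$ on $A$, the lower half of (ii), applied to a uniform point of $A$, gives $E\,g(\Gamma)=O(\ln n)$. The norm with unit ball $B(A)$ is $\|x\|=\max\{g(x),g(-x)\}$. Hence $E\|\Gamma\|=O(\ln n)$.

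Convolution preserves log-concavity, so (i) and (ii) apply to $W=\sqrt m\,M$. By (ii), $E\|W\|=O(\ln^2n)$. The norm is 1-Lipschitz because $B(A)$ contains the unit ball, so $\operatorname{Var}\|W\|=O(\ln n)$ by (i).

As $R=O(\ln n)$, Chebyshev's inequality gives $\|W\|\le C'\ln^2n$ with probability at least $1-1/(8R)$, for an absolute constant $C'$. Take $m$ to be the least integer exceeding both $(25C'\ln^2n)^2$ and $\log_2(8R)$. ∎

**Lemma A.3:** (a) If $p$ is admissible, $r$ is concave and $\varepsilon\le1/2$, then
$$N\le C\Big(L+\sqrt{L\min\{T,\ nL-T\}}\Big)\ln n.$$

(b) If $p(t)=t^\kappa$ and $\kappa'=\min\{\kappa,n-\kappa\}\ge1$, then $N\ge L\sqrt{\kappa'}/6$.

**Proof:** (a) Divide $[\varepsilon,1]$ into $O(L)$ intervals $[a,b]$ with $b\le2a$. For one of them, put
$$T_1=n\ln\frac{r(b)}{r(a)},\qquad T_2=n\ln\frac ba-T_1,\qquad\eta=\frac{r(a)}{2n}.$$
Over all the intervals, $T_1$ sums to $T$ and $T_2$ sums to $nL-T$.

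On $[a,b]$ we have $0\le r'\le r(a)/a$. So the two functions $r(t)$ and $r(t)-t\,r(a)/a$ are concave and monotone there. Their oscillations are at most $4\eta T_1$ and $4\eta T_2$, respectively. Let $g$ be the one with smaller oscillation, and call that oscillation $V$.

Suppose that on a subinterval the length times the variation of $g'$ is at most $\eta$. Then $r$ exceeds its chord by at most $\eta$ there. The subinterval is 2-conical, with $\ell$ equal to the chord plus $\eta$, because $(1+1/(2n))^n<2$.

Cut $[a,b]$ at the distances $2^{-i}(b-a)$, for $i=1,\dots,\lceil\log_2(2n)\rceil$, from the end where $g$ is steepest. The part touching that end has length at most $a/(2n)$, so it is 2-conical. Every other part has a length $h$ equal to its distance from that end, so $|g'|\le V/h$ on it.

Let $u=1+\lfloor\sqrt{V/\eta}\rfloor$. Cut such a part into $u$ equal lengths, and also where $|g'|$ crosses a multiple of $V/(hu)$. This gives at most $2u$ pieces. On each, the length times the variation of $g'$ is at most $V/u^2\le\eta$.

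Thus $[a,b]$ needs $O\big((1+\sqrt{\min\{T_1,T_2\}})\ln n\big)$ pieces. Summing over the intervals with the Cauchy–Schwarz inequality proves (a).

(b) Let $[a,b]$ be 2-conical, and write $b/a=e^{2v}$ and $\beta=\kappa'/n\le1/2$. At $t=\sqrt{ab}$, the ratio of $r(t)=t^{\kappa/n}$ to its chord is
$$\frac{\cosh(v/2)}{\cosh(v/2-\beta v)}.$$
As in (7), this ratio is at most $2^{1/n}$. Therefore
$$\ln2\ge n\int_{v/2-\beta v}^{v/2}\tanh x\,dx\ge\frac{\kappa'v}2\tanh\frac v4 .$$
Since $\kappa'\ge1$, this forces $v\le4$. Then $\tanh(v/4)\ge3v/16$, and so $v\le3/\sqrt{\kappa'}$. The numbers $2v$ sum to $L$ over any division of $[\varepsilon,1]$, which proves (b). ∎
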